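# A Short Proof of Efficiency of the Repaired NPMLE in the Bivariate Censoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan repaired the NPMLE for bivariate right censored data by reducing the data on a grid of width $h$, and proved that the resulting estimator is efficient. We give a short proof of his theorem. As in his work, censoring is independent, the lifetimes lie in a rectangle that escapes censoring with positive probability, and the censoring times are observed or have a known distribution. With no further assumption we obtain efficiency for the reduced data on a fixed grid, and a uniform error of order $(nh^2)^{-1/2}$.

Suppose also that the lifetime distribution has a density component bounded away from zero, and that rounding to the grid asymptotically preserves the censoring indicators. Then the estimator is efficient for the original data, pointwise and in $L^2$, when $h\to0$ and $nh^6\to\infty$. The earlier requirement was that $h$ decrease more slowly than $n^{-1/18}$. The rounding condition corrects van der Laan's condition on atoms: under his hypotheses it is necessary for his conclusion about the limiting covariances.

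## 1 Introduction.

Inequalities and minima of vectors in $\mathbb R^2$ are read coordinate by coordinate. We write $\mu f$ for $\int f\,d\mu$ and use the same letter for a measure and its distribution function.

Let the lifetime $T\sim F_0$ and the censoring time $C\sim G_0$ be independent vectors with positive coordinates. The data are $n$ independent copies of
$$Y=(T\wedge C,\,D),\qquad D_j=1(T_j\le C_j),\quad j=1,2,$$
and the aim is to estimate $F_0$ or its survival function $S_0$. Throughout we assume that, for some $\tau=(\tau_1,\tau_2)$,
$$F_0((0,\tau])=1,\qquad \delta:=P(C>\tau)>0. \tag{A}$$

An observation confines $T$ to a point, a half-line or a quadrant. For continuous data the half-lines contain no uncensored observations, and the nonparametric maximum likelihood estimator (NPMLE) is inconsistent (Tsai, Leurgans and Crowley, 1986). Van der Laan (1996) rounds the censoring times down to a grid of width $h$ and widens the half-lines to strips. This can be done if the censoring times are observed or $G_0$ is known. He calls the sieved NPMLE for the reduced data the SOR-NPMLE, for "sequence of reductions".

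His Theorem 5.1 has three parts, each with its own regularity conditions. For a fixed grid, the estimator is efficient for the reduced data. For a shrinking grid, its uniform error is $O_P((nh^3)^{-1/2})$. If $h\to0$ more slowly than $n^{-1/18}$, it is efficient for the original data.

His proof evaluates the efficient influence function at the estimator. It must then control the variation of this random function, the perturbation of an inverse operator, and the modulus of continuity of an empirical process on a second, finer grid.

We evaluate the influence function only at $F_0$. The self-consistency equation then gives an exact formula for the remainder, in which the uncensored observations cancel (Lemma 3.2). What is left is a finite sum of products of two estimation errors. To bound these errors we compare the estimator with an inverse probability weighted empirical distribution, using the inequality between the arithmetic and geometric means (Lemma 4.1). All three parts follow, with better rates. From empirical process theory we need only a textbook maximal inequality and the basic examples of Donsker classes.

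One hypothesis of the original theorem needs correction. Its condition on the atoms of $F_0$ does not quite ensure that rounding loses no information in the limit. We use condition (T) of Section 4.3 instead, and show that under the original hypotheses the asserted convergence of covariances holds if and only if (T) does.

Section 2 defines the estimator. Section 3 derives the formula for the remainder, and Section 4 contains the estimates. The theorem is stated in Section 5. Section 6 treats the Donsker property for a fixed grid and the necessity of (T). Section 7 discusses earlier work.

## 2 The reduced data and the SOR-NPMLE.

Take grid points $0=u_0<u_1<\cdots$ ending at $\tau_1$ and $0=v_0<v_1<\cdots$ ending at $\tau_2$, with all spacings between two fixed positive multiples of $h$. The grids for different $h$ need not be nested. A *cell* is a set $c=(u_k,u_{k+1}]\times(v_l,v_{l+1}]$. The number of cells is $K=O(h^{-2})$.

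Put $C_j^h=\tau_j$ if $C_j\ge\tau_j$. Otherwise let $C_j^h$ be the left endpoint of a grid interval containing $C_j$; at interior grid points either choice may be fixed in advance. Censor $T$ by $C^h$, and call the resulting indicator vector $D^h$. If exactly one coordinate is uncensored, replace it by the left endpoint of its interval $(u_k,u_{k+1}]$ or $(v_l,v_{l+1}]$. This defines the reduced observation $Y^h$.

Since $C^h\le C$, the variable $Y^h$ is a function of $(Y,C)$. If $C$ is not observed but $G_0$ is known, one draws $C$ afresh from its conditional distribution given $Y$. This preserves the law of $(T,C)$, because $T$ and $C$ are conditionally independent given $Y$.

Either $Y^h$ reveals $T$, or it takes one of $3K$ censored values. Each of these has a *region* $B$ and a *weight* $w_B$:

| $D^h$ | $B$ | $w_B$ |
|---|---|---|
| $(1,0)$ | $(u_k,u_{k+1}]\times(v_l,\tau_2]$ | $P(C_1^h\ge u_{k+1},\ C_2^h=v_l)$ |
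| $(0,1)$ | $(u_k,\tau_1]\times(v_l,v_{l+1}]$ | $P(C_1^h=u_k,\ C_2^h\ge v_{l+1})$ |
| $(0,0)$ | $(u_k,\tau_1]\times(v_l,\tau_2]$ | $P(C_1^h=u_k,\ C_2^h=v_l)$ |

We denote a censored value by its region. Sums over $B$ run over all $3K$ values, even when two regions coincide as sets. Every region is a union of cells.

Given $T=x$, we have $Y^h=B$ with probability $w_B1_B(x)$, and $Y^h$ is uncensored with probability $H_h(x)=P(C^h\ge x)$. Thus $H_h$ is constant on cells, and
$$H_h+\sum_B w_B1_B=1,\qquad H_h\ge\delta\qquad\text{on }(0,\tau]. \tag{1}$$

Let $P_n^h$ be the empirical distribution of $Y_1^h,\dots,Y_n^h$. Write $p_n(B)$ for the fraction of observations equal to $B$, and $p_0(B)=w_BF_0(B)$ for its expectation. Let $U_n$ be the measure that puts mass $1/n$ at each uncensored $T_i$.

The SOR-NPMLE $F_n=F_n^h$ maximizes
$$\int\log F\{x\}\,dU_n(x)+\sum_Bp_n(B)\log F(B)$$
over probability measures on a finite set. This set consists of the uncensored $T_i$, together with one point from each observed region that contains none of them.

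### 2.1 Existence and the self-consistency equation.

A maximizer exists by compactness, and it has $F_n(B)>0$ whenever $p_n(B)>0$. Write $F(g\mid B)=F(g1_B)/F(B)$, with the convention $0/0=0$ here and below. Differentiating the likelihood along $(1+\varepsilon(g-F_ng))\,dF_n$ at $\varepsilon=0$ gives
$$F_ng=U_ng+\sum_Bp_n(B)\,F_n(g\mid B)\qquad\text{for all bounded }g. \tag{2}$$
We use nothing else about $F_n$, so any measurable choice of maximizer will do.

## 3 Outline of the efficiency proof.

For $t\in[0,\tau]$ put $Q_t=(0,t]$ and $\kappa_t=1_{Q_t}-F_0(Q_t)$. Taking $Q_t=(t,\tau]$ instead gives the results for survival functions, with the same proofs. Unmarked norms and inner products are those of $L^2$.

The score operators on $L^2(F_0)$ are
$$Ag=E(g(T)\mid Y),\qquad A_hg=E(g(T)\mid Y^h).$$
Thus $A_hg$ equals $g(T)$ at an uncensored observation, and $F_0(g\mid B)$ at $B$. Given $C$, either kind of observation says exactly that $T$ lies in the corresponding point, half-line, strip or quadrant. By independence, therefore,
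$$Ag=E(g(T)\mid Y,C),\qquad A_hg=E(g(T)\mid Y^h,C). \tag{3}$$

The information operators are $I=A^*A$ and $I_h=A_h^*A_h$. Explicitly, $Ig=E(Ag\mid T)$ and
$$I_hg=E(A_hg\mid T)=H_hg+\sum_Bw_BF_0(g\mid B)1_B. \tag{4}$$
On the event $C>\tau$ both observations reveal $T$. Hence $\langle g,I_hg\rangle=\|A_hg\|^2\ge\delta\|g\|^2$, and likewise for $I$. Both operators are self-adjoint, so they have inverses of norm at most $1/\delta$. Put
$$\phi_t=AI^{-1}\kappa_t,\qquad g_t=I_h^{-1}\kappa_t,\qquad \phi_t^h=A_hg_t.$$

The functions $\phi_t$ and $\phi_t^h$ are the efficient influence functions for $F_0(t)$ in the original and the reduced model. Van der Laan writes them as $\tilde I(F_0,t)$ and $\tilde I^h(F_0,t)$. To verify this, note that $E(\phi_t\mid T)=\kappa_t$. So $\phi_t$ has mean zero, and by (3) also $E(\phi_t\mid C)=0$. Its inner product with a score $E(a(T)+b(C)\mid Y)$ is therefore $F_0(\kappa_ta)$, the derivative of $F(t)$ along the submodel. Moreover $\phi_t$ lies in the tangent space, being the image under $A$ of a function with mean zero. The same argument applies to $\phi_t^h$.

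Define $V_n^h$ and $R_n^h$ by
$$V_n^h(t)=\sqrt n\,P_n^h\phi_t^h,\qquad \sqrt n\,(F_n-F_0)(t)=V_n^h(t)+R_n^h(t).$$
Let $m=m_h$ be the smallest positive value among the masses $F_0(B)$.

**Lemma 3.1.** *There is a version of $g_t$ for which $I_hg_t=\kappa_t$ at every point, with $I_h$ given by (4). On each cell this version has the form $a+b1_{Q_t}$, with constants satisfying*
$$|a|+|b|\le L:=3\delta^{-2}m^{-1/2}.$$

**Proof.** By (4), almost everywhere,
$$g_t=\frac1{H_h}\Big(\kappa_t-\sum_Bw_BF_0(g_t\mid B)1_B\Big). \tag{5}$$
Take the right side as the version. This does not change the numbers $F_0(g_t\mid B)$. By Cauchy–Schwarz they are at most $\|g_t\|/\sqrt m\le1/(\delta\sqrt m)$ in absolute value. The bound now follows from (1). $\square$

**Lemma 3.2** (Identity for the remainder). *Put $d_B(t)=F_n(g_t\mid B)-F_0(g_t\mid B)$. Then*
$$R_n^h(t)=\sqrt n\sum_B\{p_n(B)-w_BF_n(B)\}\,d_B(t). \tag{6}$$

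**Proof.** Integrate $\kappa_t=I_hg_t$ with respect to $F_n$, and substitute $H_h=1-\sum_Bw_B1_B$. This gives
$$(F_n-F_0)(t)=F_ng_t-\sum_Bw_BF_n(B)\,d_B(t).$$
On the other hand, by (2),
$$P_n^h\phi_t^h=U_ng_t+\sum_Bp_n(B)F_0(g_t\mid B)=F_ng_t-\sum_Bp_n(B)\,d_B(t).$$
Subtract. $\square$

Three steps remain. We show that $F_n$ is close to $F_0$ cell by cell, deduce that (6) is small, and prove that $\phi_t^h\to\phi_t$.

## 4 Proof of efficiency of the SOR-NPMLE.

In this section $\gamma$ denotes a constant that depends only on $\delta$ and may change between occurrences. A *rectangle* is a set of the form $(a,b]\subset\mathbb R^2$.

We use the following case of the maximal inequality for Vapnik–Červonenkis classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathbb P_n$ be the empirical measure of $n$ independent observations from $P$. Let $\mathcal C$ be a pointwise measurable VC class of subsets of a measurable set $W$. Then
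$$E\sup_{J\in\mathcal C}|\mathbb P_n(J)-P(J)|^2\le\gamma_0\,P(W)/n, \tag{7}$$
where $\gamma_0$ depends only on the VC index.

### 4.1 Uniform consistency.

For each cell $c$ put
$$\Delta_c=\sup_{\text{rectangles }J\subset c}|(F_n-F_0)(J)|,\qquad s_c=(F_n+F_0)(c),$$
and let $\Gamma_n=\sum_c\Delta_c^2/s_c$.

**Lemma 4.1.** *We have $\|F_n-F_0\|_\infty^2\le2\Gamma_n$ and $E\Gamma_n\le\gamma K/n$.*

**Proof.** The first claim follows from $\|F_n-F_0\|_\infty\le\sum_c\Delta_c$, Cauchy–Schwarz and $\sum_cs_c=2$.

For the second, define the measure $\tilde F_n$ by $d\tilde F_n=dU_n/H_h$. Its expectation is $F_0$. We compare $F_n$ with $\tilde F_n$, and then $\tilde F_n$ with $F_0$.

Put $\hat w_B=p_n(B)/F_n(B)$ and $\hat H=1-\sum_B\hat w_B1_B$. Equation (2) says that $dU_n=\hat H\,dF_n$. Hence $d\tilde F_n=r\,dF_n$ with $r=\hat H/H_h$, and by (1),
$$\int H_h(1-r)^2dF_n=\int(H_h-\hat H)\,d(F_n-\tilde F_n)=\sum_B(\hat w_B-w_B)\{F_n(B)-\tilde F_n(B)\}.$$
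With $q_n(B)=w_B\tilde F_n(B)$, the summand equals
$$p_n(B)+q_n(B)-\{\hat w_B\tilde F_n(B)+w_BF_n(B)\}.$$
The two terms in braces are nonnegative and have product $p_n(B)q_n(B)$. Their sum is therefore at least $2\sqrt{p_n(B)q_n(B)}$, and we obtain
$$\delta\int(1-r)^2dF_n\le\sum_B\Big(\sqrt{p_n(B)}-\sqrt{q_n(B)}\Big)^2. \tag{8}$$

The estimator does not appear on the right of (8). Both $p_n(B)$ and $q_n(B)$ are averages of $n$ i.i.d. variables with values in $[0,1/\delta]$ and mean $p=p_0(B)$. Any such average $X$ satisfies
$$E(\sqrt X-\sqrt p)^2\le\operatorname{Var}(X)/p\le1/(\delta n).$$
So each of the $3K$ terms has expectation at most $4/(\delta n)$, and
$$E\int(1-r)^2dF_n\le\frac{12K}{\delta^2n}. \tag{9}$$

Now let $\tilde\Delta_c$ be defined like $\Delta_c$, with $\tilde F_n$ in place of $F_n$. Apply (7) to the sets $\{Y^h\text{ uncensored},\ T\in J\}$, with $J$ ranging over the rectangles in $c$. Since $H_h$ is constant on $c$ and at least $\delta$, this gives $E\tilde\Delta_c^2\le\gamma F_0(c)/n$.

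Finally, $\Delta_c\le\int_c|1-r|\,dF_n+\tilde\Delta_c$. By Cauchy–Schwarz,
$$\frac{\Delta_c^2}{s_c}\le2\int_c(1-r)^2dF_n+\frac{2\tilde\Delta_c^2}{F_0(c)}.$$
Sum over the $K$ cells, take expectations and use (9). $\square$

### 4.2 The remainder.

**Lemma 4.2.** *We have $E\|R_n^h\|_\infty\le\gamma K/\sqrt{nm}$.*

**Proof.** Put $\Delta_B=\sum_{c\subset B}\Delta_c$ and $s_B=(F_n+F_0)(B)$. Regions with $s_B=0$ contribute nothing to (6).

For any other region, let $F$ be whichever of $F_n,F_0$ gives $B$ the larger mass, and let $F'$ be the other one. Then
$$F(B)\,|d_B(t)|=\Big|\int_B\{g_t-F'(g_t\mid B)\}\,d(F-F')\Big|\le2L\Delta_B.$$
Indeed, by Lemma 3.1 the integrand has the form $a+b1_{Q_t}$ on each cell, with $|a|+|b|\le2L$. Since $F(B)\ge s_B/2$, it follows that $|d_B(t)|\le4L\Delta_B/s_B$.

The other factor in (6) satisfies
$$|p_n(B)-w_BF_n(B)|\le|p_n(B)-p_0(B)|+w_B\Delta_B.$$
Define nonnegative numbers $x_B$ and $z_B$ by
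$$x_B^2=\frac{(p_n(B)-p_0(B))^2}{p_0(B)},\qquad z_B^2=\frac{w_B\Delta_B^2}{s_B}.$$
Because $p_0(B)\le w_Bs_B$, we get almost surely
$$\|R_n^h\|_\infty\le4L\sqrt n\sum_B(x_Bz_B+z_B^2)\le4L\sqrt n\sum_B(x_B^2+2z_B^2).$$
The binomial variance gives $Ex_B^2\le1/n$. By Cauchy–Schwarz and (1),
$$\sum_Bz_B^2\le\sum_Bw_B\sum_{c\subset B}\frac{\Delta_c^2}{s_c}\le\Gamma_n.$$
Lemma 4.1 and the value of $L$ complete the proof. $\square$

### 4.3 The approximation condition.

Now let $h=h_n\to0$. Our condition on the rounding is
$$P(D^h\ne D)\to0. \tag{T}$$
We have $D_j^h\ne D_j$ exactly when $C_j^h<T_j\le C_j$. The probability of $C_j^h<T_j<C_j$ always tends to zero, by dominated convergence. So (T) concerns only ties, and is equivalent to
$$P(C_j^h<C_j=T_j)\to0,\qquad j=1,2. \tag{10}$$
In particular, it holds if for each $j$ the distributions of $T_j$ and $C_j$ have no common atom below $\tau_j$.

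**Lemma 4.3.** *Under (T), $\sup_t\|\phi_t^h-\phi_t\|\to0$.*

**Proof.** On the event $D^h=D$, the coordinates of $Y^h$ and $Y$ differ by $O(h)$. Thus $Y^h\to Y$ in probability.

Fix $g\in L^2(F_0)$. Since $Y^h$ is a function of $(Y,C)$, (3) shows that $A_hg$ is the orthogonal projection of $Ag$ onto the functions of $(Y^h,C)$. For every bounded continuous $f$, therefore,
$$\|Ag-A_hg\|\le\|Ag-f(Y^h)\|\longrightarrow\|Ag-f(Y)\|.$$
The limit can be made arbitrarily small by the choice of $f$. Hence $A_hg\to Ag$.

Next, given $\kappa\in L^2(F_0)$, take $g=I^{-1}\kappa$. Then
$$A_hI_h^{-1}\kappa-AI^{-1}\kappa=A_hI_h^{-1}(I-I_h)g+(A_h-A)g.$$
Since $(I-I_h)g=E((A-A_h)g\mid T)$, the right side has norm at most $(1+1/\delta)\|(A_h-A)g\|$, which tends to zero.

The operators $A_hI_h^{-1}$ are uniformly bounded, so this convergence is uniform on totally bounded sets. The set $\{\kappa_t\}$ is totally bounded, because
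$$\|\kappa_s-\kappa_t\|^2\le\sum_{j=1}^2|F_{0j}(s_j)-F_{0j}(t_j)|, \tag{11}$$
where $F_{01},F_{02}$ are the marginal distribution functions. $\square$

Put $V_n(t)=n^{-1/2}\sum_i\phi_t(Y_i)$, and let $N_0$ be the centred Gaussian process with covariance $E\phi_s\phi_t$. By (11) the map $t\mapsto\phi_t$ is right continuous into $L^2$, so we may take a jointly measurable version.

**Corollary 4.1.** *Assume (T), and let $\lambda$ be a finite measure on $[0,\tau]$. Then $E\phi_s^h\phi_t^h\to E\phi_s\phi_t$ uniformly in $s,t$. Also $V_n^h-V_n\to0$ in probability and $V_n^h\to N_0$ in distribution, both at each $t$ and in $L^2(\lambda)$.*

**Proof.** The first claim follows from Lemma 4.3 and $\|\phi_t\|\le1/\delta$. Since $V_n^h(t)-V_n(t)$ is a normalized sum of centred i.i.d. variables,
$$\sup_tE\{V_n^h(t)-V_n(t)\}^2=\sup_t\|\phi_t^h-\phi_t\|^2\to0.$$
This gives the second claim at each $t$ and, after integration, in $L^2(\lambda)$.

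The summands of $V_n$ do not depend on $n$, and $E\int\phi_t^2\,d\lambda(t)<\infty$. The central limit theorem holds for centred i.i.d. elements of a separable Hilbert space with finite second moment (van der Vaart and Wellner, 1996, Section 1.8). Applied in $\mathbb R$ and in $L^2(\lambda)$, it gives the last claim. $\square$

## 5 Results.

Recall that $K$ is the number of cells and $m_h$ is the smallest positive $F_0$-mass of a strip or quadrant of the grid.

**Theorem 5.1.** *Assume (A), and let $F_n^h$ be the SOR-NPMLE based on $n$ independent copies of $Y^h$. There is a constant $\gamma$, depending only on $\delta$, such that for every $n$ and every grid*
$$E\|F_n^h-F_0\|_\infty^2\le\frac{\gamma K}{n},\qquad E\|R_n^h\|_\infty\le\frac{\gamma K}{\sqrt{nm_h}}. \tag{12}$$

**Fixed grid efficiency.** *If the grid is fixed, then $\|R_n^h\|_\infty=O_P(n^{-1/2})$. The process $V_n^h$ converges weakly in $(D[0,\tau],\|\cdot\|_\infty)$ to a centred Gaussian process with covariance $E\phi_s^h\phi_t^h$. Thus $F_n^h$ is supnorm efficient for the reduced data.*

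**Uniform consistency.** *For any sequence $h_n\to0$,*
$$\|F_n^{h_n}-F_0\|_\infty=O_P\big((nh_n^2)^{-1/2}\big).$$

**Efficiency.** *Let $h=h_n\to0$.*

1. *If $nh^4m_h\to\infty$, then $\|R_n^h\|_\infty=o_P(1)$. This applies if $F_0$ dominates a positive multiple of Lebesgue measure on $[0,\tau]$ and $nh^6\to\infty$. It also applies if every strip has mass at least a fixed positive multiple of $h$ and $nh^5\to\infty$.*
2. *If (T) holds, then $E\phi_s^h\phi_t^h\to E\phi_s\phi_t$ uniformly in $s,t$. Moreover $V_n^h\to N_0$ in distribution at each $t$, and in $L^2(\lambda)$ for every finite measure $\lambda$.*
3. *If $nh^4m_h\to\infty$ and (T) holds, then $\sqrt n(F_n^h-F_0)=V_n+o_P(1)$ at each $t$ and in $L^2(\lambda)$. Thus $F_n^h$ is efficient for the original data, pointwise and in $L^2(\lambda)$.*

*The same statements hold for the survival functions.*

**Proof.** The bounds (12) are Lemmas 4.1 and 4.2. With Lemma 6.1 below they give the result for a fixed grid. With $K=O(h^{-2})$ they give uniform consistency and the first sentence of item 1. The two special cases follow because every region contains a cell and every quadrant contains a strip. Item 2 is Corollary 4.1, and item 3 combines that corollary with item 1. $\square$

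The first two parts contain those of van der Laan's theorem, without his lower bounds on the masses of strips. For the third part he assumes the following.

**(V)** The distribution $F_0$ is the sum of finitely many atoms and a part with a continuous density bounded away from zero on $[0,\tau]$. One of the atoms is at $\tau$. The distribution $G_0$ gives no mass to the two half-lines running upwards and to the right from any atom of $F_0$.

Under (V), item 1 applies whenever $nh^6\to\infty$, which includes all his bandwidths. If $G_0$ gives no mass to the *whole* vertical and horizontal lines through the atoms, then (T) holds, and items 2 and 3 give his remaining conclusions.

With half-lines only, (T) can fail. Lemma 6.2 shows that his conclusion about the covariances is then false. So adding (T) excludes no case in which the conclusions of the original theorem hold.

As in his paper, we do not claim supnorm weak convergence for shrinking grids. Nor do we treat censoring times simulated from an estimate of $G_0$.

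## 6 Technical lemmas.

### 6.1 The influence functions for a fixed grid.

**Lemma 6.1.** *For a fixed grid the class $\{\phi_t^h:t\in[0,\tau]\}$ is Donsker, and $V_n^h$ has paths in $D[0,\tau]$.*

**Proof.** By (5), $\phi_t^h$ is the sum of
$$1(Y^h\text{ uncensored})\,1_{Q_t}(T)/H_h(T)$$
and a linear combination of the finitely many indicators $1(Y^h\text{ uncensored},\,T\in c)$ and $1(Y^h=B)$. The coefficients are bounded by $L$.

The first terms form a VC class of indicators multiplied by a fixed bounded function. The second terms form a bounded subset of a finite-dimensional space. Both classes are Donsker, and so is their sum (van der Vaart and Wellner, 1996, Sections 2.6 and 2.10).

The coefficients are linear combinations of $F_0(Q_t)$ and the quantities
$$F_0(g_t\mid B)=\langle\kappa_t,I_h^{-1}1_B\rangle/F_0(B).$$
Each of these is the measure of $Q_t$ under a finite signed measure, and hence is cadlag in $t$. $\square$

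### 6.2 Necessity of the condition on ties.

This subsection is not used in the proof of Theorem 5.1.

**Lemma 6.2.** *Assume (A) and (V), and let $h=h_n\to0$. If $\|\phi_t^h\|\to\|\phi_t\|$ for every $t$, then (T) holds.*

**Proof.** For $g=I^{-1}\kappa_t$ we have $\langle\phi_t^h,A_hg\rangle=\langle\kappa_t,g\rangle=\|Ag\|^2$. Expand $\|\phi_t^h-A_hg\|^2\ge0$, and recall that $A_hg$ is a projection of $Ag$. This gives
$$\|Ag-A_hg\|^2=\|Ag\|^2-\|A_hg\|^2\le\|\phi_t^h\|^2-\|\phi_t\|^2\to0.$$
The functions $I^{-1}\kappa_t$ and the constants span a dense subspace of $L^2(F_0)$. Hence $A_hg\to Ag$ for every $g\in L^2(F_0)$.

Suppose that (T) fails. By (10) and (V), there are an atom $a$ of $F_0$ and a coordinate, say the first, such that $P(C_1=a_1)>0$ and $a_1$ is rounded strictly downwards for infinitely many $n$. In particular $a_1<\tau_1$. By the half-line condition, $C_2<a_2$ almost surely on $\{C_1=a_1\}$.

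Take $g(x)=1(x_1\le a_1)$, and consider the event $\{T=a,\ C_1=a_1\}$, which has positive probability. On this event $Y$ reveals $T_1$, so $Ag=1$. For infinitely many $n$, however, $Y^h$ is doubly censored there. Its region contains $\tau$, where $g$ vanishes, so $A_hg\le1-F_0\{\tau\}$. This contradicts $A_hg\to Ag$. $\square$

For an example, let $\tau=(1,1)$ and use dyadic grids. Let $F_0$ be the average of the uniform distribution and the point masses at $(1/3,1/2)$ and $\tau$. Let $C$ equal $(1/3,1/4)$ or $(2,2)$ with equal probabilities. Then (A) and (V) hold, but (T) fails because $1/3$ is never a grid point.

## 7 Bibliographic remarks.

The estimator and the theorem are due to van der Laan (1996), and his is the only earlier proof we know. The theorem numbers and hypotheses quoted here are those of the manuscript version dated 15 May 2001. His argument starts from the identity for convex models in van der Laan (1995), and uses an inequality of Einmahl (1987) for the uncensored term.

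We have kept three of his ideas, with proofs included above: the bound $\|I_h^{-1}\|\le1/\delta$, the pointwise solution (5) with its Cauchy–Schwarz estimate, and the resolvent identity in Lemma 4.3. The projection argument in that lemma replaces his martingale argument. The calculus of score and information operators is standard; see Bickel, Klaassen, Ritov and Wellner (1993).

Self-consistency goes back to Efron (1967) and Turnbull (1976). Inverse probability weighting was used for bivariate censored data by Burke (1988), and developed for general censoring by Robins and Rotnitzky (1992). Satten and Datta (2001) wrote the Kaplan–Meier estimator in this form. The fitted weights $\hat w_B=p_n(B)/F_n(B)$ are those by which Gill, van der Laan and Robins (1997) factorize a distribution of random sets as a coarsening at random model. The product form of (6) is an instance of the doubly robust remainder familiar from van der Laan and Robins (2003). What we add is the use of (6) together with the comparison (8), which we have not seen elsewhere.

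Explicit estimators for this model, which are not efficient in general, were given by Dabrowska (1988) and Prentice and Cai (1992). Pruitt (1991) modified the self-consistency equation by estimating the distributions on the half-lines separately. Ertefaie, Li and van der Laan (2026) recently did this with the highly adaptive lasso, and proved weak convergence under regularity conditions. Their estimator differs from the one studied here, and they note that it need not be efficient.
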